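# Optimal Ripple Mechanisms Without Normalized Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ripple mechanism is known to minimize expected norm error among pure differentially private integer noise distributions when its sensitivity polytope is well-behaved and its level sets have the normalized matching property. We ask what remains without the second hypothesis. For every well-behaved polytope of dimension $d\ge2$, we prove that the ripple mechanism is the unique optimum when $\varepsilon\le 1/(25d^2)$. The threshold must decay with $d$: on an explicit family of well-behaved polytopes, the mechanism is already suboptimal at $\varepsilon=25/d$. For well-behaved polytopes and $\varepsilon\le1$, it is always within a factor $1+\varepsilon^2\ln(e/\varepsilon)$ of the best additive noise. We also show that, for fixed $\varepsilon$ and $d\to\infty$, the Sum and Count ripple mechanisms are asymptotically optimal additive noise for every contribution bound.

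## 1. Introduction

Adding noise to a statistic gives pure differential privacy (DP) when shifting the noise by any vector in the statistic's sensitivity set $S$ changes probabilities by a factor of at most $e^\varepsilon$. For a single count, the best integer noise is two-sided geometric (Ghosh et al., 2009). Joseph et al. (2026) study its analogue for general $S$, the *ripple mechanism*. It gives a point probability proportional to $e^{-\varepsilon n}$, where $n$ is the number of steps from $S$ needed to reach the point.

They measure error in the norm whose unit ball is the convex hull $P$ of $S$, and they prove optimality under two hypotheses. The first is that $P$ is *well-behaved*, which says that the number of steps equals the norm. The second is the *normalized matching property* (NMP), which asks for a flow spreading each level set evenly over the next. The first hypothesis is often easy to check. The second is an infinite family of conditions, and they verify it only for the $\ell_1$ ball.

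In continuous space the analogue of NMP is automatic, because dilation carries each sphere evenly onto every larger one. We ask whether a well-behaved polytope is likewise enough on the lattice. The answer depends on $\varepsilon$.

### 1.1. Contributions

Our main result removes NMP at high privacy, with a threshold that depends only on the dimension.

**Theorem 1 (Section 4)** *Let $P$ be well-behaved of dimension $d\ge2$, and let $\varepsilon\le 1/(25d^2)$. Then the ripple mechanism is the unique minimizer of $\mathbb E\|Z\|_P$ among $\varepsilon$-DP additive noises $Z$ with values in $\mathbb Z^d$.*

This covers, for example, the Sum and Count problems with contribution bound $k=d$. It also covers records that are signed indicators of independent sets in any perfect graph, since those polytopes are well-behaved (Kohl et al., 2020).

No dimension-free threshold is possible.

**Theorem 2 (Section 5)** *For every even $d\ge36$, there is a well-behaved polytope of dimension $d$ whose ripple mechanism is not optimal in that class for any $\varepsilon$ with $25/d\le\varepsilon\le2\ln(d/25)$.*

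By Theorem 56 of Joseph et al. (2026), these polytopes fail NMP. Theorem 1 still applies to them, so it gives optimality where the earlier criterion cannot.

The next result limits what can be lost above the threshold, even against real-valued noise.

**Theorem 3 (Section 6)** *Let $\varepsilon\le1$. For every finite symmetric $S$ spanning $\mathbb R^d$, every $\varepsilon$-DP additive noise $Z$ with values in $\mathbb R^d$ satisfies*
$$\mathbb E\|Z\|_P\ge\frac d\varepsilon\Big(1-\tfrac25\,\varepsilon^2\ln(e/\varepsilon)\Big).$$
*If $P$ is well-behaved, the ripple mechanism's error is at most $1+\varepsilon^2\ln(e/\varepsilon)$ times that of any such $Z$.*

The $K$-norm mechanism has error $d/\varepsilon$, so discreteness improves on it only at second order in $\varepsilon$, up to the logarithm. Second order is attained: for the $\ell_1$ ball, the ripple mechanism has error $d/\sinh\varepsilon$.

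Our last result treats Sum and Count for all $k$. Here records lie in $\{-1,0,1\}^d$ and $\{0,1\}^d$ respectively, and have at most $k$ nonzero entries.

**Theorem 4 (Section 6)** *Fix $\varepsilon>0$, let $d\to\infty$, and let $k=k(d)\in\{1,\dots,d\}$ be arbitrary. For both Sum and Count, the ripple mechanism's error and the infimum of the error over all $\varepsilon$-DP additive noises in $\mathbb R^d$ are*
$$(1+o(1))\,\frac{d}{k\sinh(\varepsilon/k)}.$$

We do not close the gap between $d^{-2}$ in Theorem 1 and $d^{-1}$ in Theorem 2. We also do not know whether the logarithm in Theorem 3 is needed.

### 1.2. Related Work

The closest result is Theorem 56 of Joseph et al. (2026), which holds for every $\varepsilon$ but assumes NMP. Ghosh et al. (2009) and Geng and Viswanath (2014) find optimal integer noise in one dimension. Padakandla et al. (2020) use Ehrhart theory to determine the optimal $\ell_1$ distortion for releasing the histogram of a large database, a problem governed by one particular family of polytopes. The $K$-norm mechanism is due to Hardt and Talwar (2010). Kulesza et al. (2025) prove that its staircase version is optimal when every shift in $P$ must be protected. That lower bound does not apply when only the finitely many shifts in $S$ are protected.

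Several of our tools are borrowed. Describing normalized matching through up-sets is classical (Engel, 1997). The half-open decomposition in Section 3 is standard (Köppe and Verdoolaege, 2008), and the pairing we use on it underlies the symmetry theorem of Hibi (1992). Lemma 15 is a polyhedral relative of the variance inequality of Brascamp and Lieb (1976). The polytope in Theorem 2 belongs to the class studied by Kohl et al. (2020). Section 6 combines Gaussian smoothing of lattices (Micciancio and Regev, 2007) with Tweedie's formula (Robbins, 1956).

## 2. Preliminaries

Throughout, $S=-S$ is a finite set spanning $\mathbb R^d$, $P$ is its convex hull, and $\|\cdot\|$ is the norm with unit ball $P$. We write $q=e^{-\varepsilon}$, and $C_A$ for the convex cone generated by a set $A$.

**Definition 5** *A random vector $Z$ is* private *if $\mathbb P[Z+s\in A]\le e^\varepsilon\,\mathbb P[Z\in A]$ for all $s\in S$ and all Borel sets $A$. Its* error *is $\mathbb E\|Z\|$.*

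The next definition condenses Definition 52 of Joseph et al. (2026).

**Definition 6** *$P$ is* well-behaved *if $S=P\cap\mathbb Z^d$, the norm is integer-valued on $\mathbb Z^d$, and every $x\in\mathbb Z^d$ is a sum of $\|x\|$ elements of $S$.*

Joseph et al. state that Sum and Count are well-behaved for all $k$. This holds only for $k\in\{1,d\}$, since otherwise $e_1+\dots+e_{k+1}$ has norm $1+1/k$. Theorem 4 therefore needs its own argument.

In Sections 3 to 5, $P$ is well-behaved. The ripple noise $X$ then has mass function $\mu(x)\propto q^{\|x\|}$. "Optimal" means of least error among private $\mathbb Z^d$-valued noises.

For a facet $F$ of $P$, let $\ell_F$ be the linear functional equal to $1$ on $F$. Then $\|x\|=\max_F\ell_F(x)$, and $\|x\|=\ell_F(x)$ exactly on $C_F$. The lattice points of $C_F$ generate $\mathbb Z^d$, so $\ell_F$ is integer-valued on $\mathbb Z^d$. Since $P=-P$,
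$$(\ell_F-\ell_{F'})(s)\in\{0,1,2\}\qquad\text{for all facets }F,F'\text{ and all }s\in S\cap F. \tag{1}$$

**Fact 7** *We use the following standard results.*

1. *(Efron–Stein; Boucheron et al., 2013) If $g$ is a function of independent variables, then $\operatorname{Var}g\le\sum_i\mathbb E\operatorname{Var}_i g$, where $\operatorname{Var}_i$ fixes all variables but the $i$th.*
2. *(Brunn–Minkowski; Boucheron et al., 2013) For compact $A,B$ and $0<\lambda<1$, $\operatorname{vol}(\lambda A+(1-\lambda)B)\ge\operatorname{vol}(A)^\lambda\operatorname{vol}(B)^{1-\lambda}$.*
3. *(Prékopa, 1973) If $V(t,y)$ is jointly convex, then $t\mapsto\int e^{-V(t,y)}\,dy$ is log-concave.*
4. *(John, 1948) After a linear change of coordinates, $\|x\|_2\le\|x\|\le\sqrt d\,\|x\|_2$.*

## 3. Up-Sets and Orthants

The ripple distribution falls off as fast as privacy allows along every outward path. A competitor that raises the mass of a point must therefore raise the mass of everything beyond it.

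**Definition 8** *Write $x\preceq y$ if $\|y\|=\|x\|+\|y-x\|$. A set $U\subseteq\mathbb Z^d$ is an* up-set *if $x\in U$ and $x\preceq y\in\mathbb Z^d$ imply $y\in U$. It is* trivial *if it is $\emptyset$ or $\mathbb Z^d$.*

In particular, $x\preceq x+z$ whenever $x$ and $z$ lie in a common cone $C_F$.

**Lemma 9** *The ripple mechanism is optimal if and only if $\operatorname{Cov}(\mathbb 1_U(X),\|X\|)\ge0$ for every up-set $U$. If the inequality is strict for every nontrivial $U$, it is the unique optimum.*

To estimate these covariances, we write $\mu$ as a mixture of product distributions. Triangulate the boundary of $P$ using its vertices. A *simplex* $\sigma$ will mean the set of $d$ vertices of a maximal simplex of this triangulation. Two simplices are *adjacent* if they share $d-1$ vertices. Set
$$b_\sigma=\sum_{s\in\sigma}s,\qquad D_\sigma=|\det\sigma|,\qquad D=\sum_\sigma D_\sigma,\qquad \nu_\sigma=D_\sigma/D.$$
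Let $N_\sigma=\sum_{s\in\sigma}n_ss$, where the $n_s$ are independent with $\mathbb P[n_s\ge t]=q^t$ for integers $t\ge0$.

**Definition 10** *Fix $\zeta\in\mathbb R^d$ whose coordinates in every basis $\sigma$ are nonzero. Let $\Pi_\sigma^\pm$ consist of the points $\sum_{s\in\sigma}a_ss$ with $a_s\in[0,1)$ when the $s$-coordinate of $\pm\zeta$ is positive, and $a_s\in(0,1]$ otherwise. An* orthant *is a triple $j=(\sigma,\pm,\beta)$, where $\beta$ is one of the $D_\sigma$ lattice points of $\Pi^\pm_\sigma$. Its points are $\beta+\sum_{s\in\sigma}t_ss$ with integers $t_s\ge0$. Let $\pi$ be the distribution on the $2D$ orthants with $\pi_j\propto q^{\|\beta\|}$.*

**Lemma 11**

1. *Each lattice point lies in exactly two orthants. If it lies in the relative interior of $C_{\sigma\cap\sigma'}$ for adjacent $\sigma,\sigma'$, then one belongs to $\sigma$ and the other to $\sigma'$.*
2. *Drawing $j=(\sigma,\pm,\beta)\sim\pi$ and setting $X=\beta+N_\sigma$ gives $X\sim\mu$. Given $X$, its two orthants are equally likely. Moreover, $e^{-\varepsilon d}\le2D\pi_j\le e^{\varepsilon d}$.*
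3. *For every $\sigma$, we have $d/2-\varepsilon d^2/4\le\mathbb E_\pi[\|\beta\|\mid\sigma]\le d/2$.*

Proofs for this section appear in Section 7.

## 4. Optimality at High Privacy

Fix $d\ge2$, $\varepsilon\le1/(25d^2)$, and an up-set $U$. We round $U$ to a union of simplicial cones. The rounding error contributes positively to the covariance, while the rounded set can contribute only a small negative amount. The main work is to show that an up-set cannot be rounded too accurately. Proofs of the lemmas appear in Section 8.

**Definition 12** *Let $\chi_\sigma=1$ if $\mathbb P[N_\sigma\in U]\ge1/2$, and $\chi_\sigma=0$ otherwise. With $\sigma$ and $X$ drawn as in Lemma 11, the* rounding error *is $\omega=\mathbb P[\mathbb 1_U(X)\ne\chi_\sigma]$.*

We write $\operatorname{Var}_\nu$ for variance when $\sigma$ is drawn from $\nu$.

**Lemma 13** $\displaystyle\operatorname{Cov}(\mathbb 1_U(X),\|X\|)\ge\frac{\omega}{4\varepsilon}-\frac{\varepsilon d^2}{3}\operatorname{Var}_\nu(\chi).$

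It remains to bound $\operatorname{Var}_\nu(\chi)$ in terms of $\omega$.

### 4.1. Inside a Facet

Let $\psi_F\in\{0,1\}$ be a $\nu$-weighted majority value of $\chi$ among the simplices of $F$, and put $\psi_\sigma=\psi_F$ for $\sigma\subseteq F$. Call $\sigma$ *exceptional* if $\chi_\sigma\ne\psi_\sigma$. Let $\kappa$ be the $\nu$-mass of the exceptional simplices.

By the Brunn–Minkowski inequality, an up-set fills a growing share of $C_F$ as the radius increases. A union of cones fills a constant share. The two can be close only when that share is near $0$ or $1$.

**Lemma 14** $\kappa\le16\,d\,\omega$.

### 4.2. Across Facets

Let $\mathcal W$ be the set of adjacent pairs $(\sigma,\sigma')$ with $\psi_\sigma=1$ and $\psi_{\sigma'}=0$, and let $w=\sum_{(\sigma,\sigma')\in\mathcal W}\nu_\sigma$. Convexity of $P$ forces this boundary to be large, with no loss in $d$.

**Lemma 15** $\operatorname{Var}_\nu(\psi)\le w$.

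By (1), a wall between two facets contains many lattice points. If the two sides are rounded differently, each such point contributes to $\omega$.

**Lemma 16** $w\le5\omega/\varepsilon+2d\kappa$.

**Proof of Theorem 1** The function $t(1-t)$ is $1$-Lipschitz on $[0,1]$, so $\operatorname{Var}_\nu(\chi)\le\operatorname{Var}_\nu(\psi)+\kappa$. Lemmas 14 to 16 then give
$$\operatorname{Var}_\nu(\chi)\le\frac{5\omega}\varepsilon+16d(2d+1)\omega\le\frac{5\omega}{\varepsilon}+40d^2\omega\le\frac{7\omega}\varepsilon .$$
By Lemma 13, the covariance is at least $(\frac14-\frac7{75})\,\omega/\varepsilon$, which is positive unless $\omega=0$. If $\omega=0$, the display shows that $\chi$ is constant, and so $U$ is trivial. Lemma 9 completes the proof. ■

## 5. A Well-Behaved Counterexample

Our example has four blocks of coordinates, with a shared contribution bound on each pair of consecutive blocks. Proofs appear in Section 9.

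**Definition 17** *For even $d\ge4$, split $x\in\mathbb R^d$ into blocks of sizes $d/2-1,\ 1,\ 1,\ d/2-1$, with $\ell_1$ norms $t_1,t_2,t_3,t_4$. Let $P$ be the unit ball of*
$$\|x\|=\max(t_1+t_2,\ t_2+t_3,\ t_3+t_4).$$
*Let $S=P\cap\mathbb Z^d$ and $U=\{x\in\mathbb Z^d: t_3>t_1,\ t_2>t_4\}$.*

**Lemma 18** *$P$ is the convex hull of $S$ and is well-behaved, and $U$ is an up-set.*

On $U$, only the middle term attains the maximum. There the noise resembles $d$ independent geometric variables at privacy level $\varepsilon$. Overall, it resembles two halves at level $\varepsilon/2$ each. The resulting norms agree to leading order in $1/\varepsilon$, but the first gains more from discreteness.

**Lemma 19** *If $d\tanh(\varepsilon/4)\ge5\cosh(\varepsilon/2)$, then $\mathbb E[\|X\|\mid X\in U]<\mathbb E\|X\|$.*

**Proof of Theorem 2** We have $\tanh(1/4)>0.24$ and $\cosh(1/2)<1.13$. Hence $\tanh(\varepsilon/4)/\cosh(\varepsilon/2)$ is at least $\varepsilon/5$ for $\varepsilon\le1$, and at least $e^{-\varepsilon/2}/5$ for $\varepsilon\ge1$. Lemma 19 therefore applies throughout the stated range, and Lemma 9 gives the result. ■

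Optimality returns for large $\varepsilon$. A nontrivial up-set omits the origin, so by Lemma 9 the ripple mechanism of any well-behaved polytope is optimal once $\mathbb E\|X\|\le1$. In this example, the set of $\varepsilon$ at which the mechanism is optimal is thus not an interval.

## 6. Approximate Optimality

We now allow any $S$ and real-valued noise. Privacy constrains only whole steps from $S$. A small amount of Gaussian noise extends the constraint to fractional steps, in all directions at once.

**Lemma 20** *Suppose $\|s\|_2\le1$ for all $s\in S$. Let $Z$ be private with finite error, let $G$ be an independent standard Gaussian vector, and let $\eta\ge1/2$. Let $p$ be the density of $Y=Z+\eta G$, and put $v=-\nabla\ln p$ and $\varepsilon'=\varepsilon+13e^{-2\pi^2\eta^2}$. Then*
$$\langle v(y),x\rangle\le\varepsilon'\|x\|\ \text{ for all }x,y,\qquad\text{and}\qquad\mathbb E\langle v(Y),Y\rangle=d.$$

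Theorem 3 follows by showing that the added Gaussian costs only $\eta^2\varepsilon'd$ in error. The same lemma gives the lower bound of Theorem 4 when $k\to\infty$. For bounded $k$, de Finetti's theorem reduces the problem to one dimension. Proofs appear in Section 10.

## 7. Proofs From Section 3

**Proof of Lemma 9** Let $f$ be a private mass function on $\mathbb Z^d$. Since $y-x$ is a sum of $\|y-x\|$ elements of $S$, we have $f(y)\ge q^{\|y-x\|}f(x)$. So $f/\mu$ is nondecreasing for $\preceq$, and each set $U_t=\{f/\mu>t\}$ is an up-set. Writing $f/\mu=\int_0^\infty\mathbb 1_{U_t}\,dt$ gives
$$\sum_xf(x)\|x\|-\mathbb E\|X\|=\int_0^\infty\operatorname{Cov}(\mathbb 1_{U_t}(X),\|X\|)\,dt.$$
This proves sufficiency. It also proves uniqueness, because $f\ne\mu$ makes $U_t$ nontrivial for an interval of $t$.

Conversely, suppose an up-set $U$ has negative covariance. Put $h(x)=\|x\|-\mathbb 1_U(x)$. Take lattice points with $y-x\in S$ and $\|y\|\ge\|x\|$. If the norms are equal, then $|h(y)-h(x)|\le1$. Otherwise $\|y\|=\|x\|+1$ and $x\preceq y$, so $h(y)-h(x)\in\{0,1\}$. Thus
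$$f\propto q^h\propto\mu\cdot\big(1+(e^\varepsilon-1)\mathbb 1_U\big)$$
is private. Its error minus $\mathbb E\|X\|$ is a positive multiple of the covariance. ■

**Proof of Lemma 11** Fix a sign. The orthants of $\sigma$ with that sign partition the lattice points $x$ for which $x\pm t\zeta$ is interior to $C_\sigma$ for all small $t>0$. Each $x$ has this property for exactly one $\sigma$. If $x$ is in the relative interior of a wall $C_{\sigma\cap\sigma'}$, the two signs move it to opposite sides. This proves part 1.

The norm is linear on $C_\sigma$ and equals $1$ on $\sigma$. So the probability of drawing an orthant $j$ and then a point $x$ of $j$ is proportional to $q^{\|x\|}$. Together with $0\le\|\beta\|\le d$, this proves part 2.

For part 3, pair $(\sigma,+,\beta)$ with $(\sigma,-,b_\sigma-\beta)$. Their base points have norms $d/2\pm\delta$ for some $|\delta|\le d/2$. The $\pi$-weighted mean of these norms is $d/2-\delta\tanh(\varepsilon\delta)$, which lies in the stated range. ■

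## 8. Proofs From Section 4

Our assumptions give $\varepsilon d\le1/50$ and $e^{3\varepsilon d^2}\le8/7$. For an orthant $j=(\sigma,\pm,\beta)$, let $u_j=\mathbb P[\beta+N_\sigma\in U]$, so that $\omega=\sum_j\pi_j|u_j-\chi_\sigma|$. Both $\beta$ and $b_\sigma-\beta$ lie in $C_\sigma$, so
$$\mathbb P[N_\sigma\in U]\le u_j\le\mathbb P[N_\sigma+b_\sigma\in U].\tag{2}$$
For an integer $K\ge0$, conditioning on $n_s\ge K$ for all $s$ turns $N_\sigma$ into a copy of $N_\sigma+Kb_\sigma$. Hence
$$\mathbb P[N_\sigma+Kb_\sigma\in U]\le e^{\varepsilon dK}\,\mathbb P[N_\sigma\in U].\tag{3}$$

**Proof of Lemma 13** We have $\mathbb E[\|X\|\mid j]=\|\beta\|+dq/(1-q)$. The law of total covariance therefore gives
$$\operatorname{Cov}(\mathbb 1_U(X),\|X\|)=\sum_j\pi_j\operatorname{Cov}(\mathbb 1_U(X),\|X\|\mid j)+\operatorname{Cov}_\pi(u_j-\chi_\sigma,\|\beta\|)+\operatorname{Cov}_\pi(\chi_\sigma,\|\beta\|).$$

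For the first term, fix $j$ and all variables except $n_s$. Then $\mathbb 1_U(X)$ is either zero or the indicator of $n_s\ge t$ for some integer $t\ge0$. This indicator has covariance $tq^t$ with $n_s$, and variance $q^t(1-q^t)\le\varepsilon tq^t$. Summing over $s$ and applying Efron–Stein yields
$$\operatorname{Cov}(\mathbb 1_U(X),\|X\|\mid j)\ge u_j(1-u_j)/\varepsilon.$$
By (2) and (3), $u_j\ge1/2$ when $\chi_\sigma=1$, and $u_j\le e^{\varepsilon d}/2\le2/3$ when $\chi_\sigma=0$. Thus $u_j(1-u_j)\ge|u_j-\chi_\sigma|/3$, and the first term is at least $\omega/(3\varepsilon)$.

The second term is at least $-d\omega$, since $0\le\|\beta\|\le d$.

In the third term we may replace $\|\beta\|$ by its mean given $\sigma$, which ranges over an interval of length $\varepsilon d^2/4$. As $\chi$ is an indicator, this term is at least $-\frac14\varepsilon d^2\operatorname{Var}_\pi(\chi)$. Finally, $\operatorname{Var}_\pi(\chi)\le e^{2\varepsilon d}\operatorname{Var}_\nu(\chi)\le\frac43\operatorname{Var}_\nu(\chi)$ and $\frac1{3\varepsilon}-d\ge\frac1{4\varepsilon}$. ■

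**Proof of Lemma 14** Fix a facet $F$. Let $\nu_F=\sum_{\sigma\subseteq F}\nu_\sigma$. Let $\Omega$ be the union of the cones $C_\sigma$ with $\sigma\subseteq F$ and $\chi_\sigma=1$, and let $\theta_F$ be the fraction of the volume of $F$ that lies in $\Omega$.

*A continuous version of $U$.* Let $\Xi=\{\ell_F-\ell_{F'}:F'\ne F\}$, so that $C_F=\{y:\xi(y)\ge0\text{ for all }\xi\in\Xi\}$. Since each $\sigma$ is a basis, (1) gives $1\le\xi(b_\sigma)\le2d$ for all $\xi\in\Xi$ and $\sigma\subseteq F$. Define
$$A=\{y\in C_F:\text{some }x\in U\cap C_F\text{ has }\xi(y-x)\ge-2d\text{ for all }\xi\in\Xi\}.$$
Then $A+C_F\subseteq A$. Since $2\ell_F\in\Xi$, only finitely many $x$ matter in any bounded region, so $A$ is closed.

For $y=\sum_sa_ss\in C_\sigma$, write $\lfloor y\rfloor=\sum_s\lfloor a_s\rfloor s$. We claim that
$$\lfloor y\rfloor+b_\sigma\in U\ \Longrightarrow\ y\in A\ \Longrightarrow\ \lfloor y\rfloor+(2d+1)b_\sigma\in U.\tag{4}$$
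For the first implication, take $x=\lfloor y\rfloor+b_\sigma$. For the second, let $x$ witness $y\in A$ and let $z=\lfloor y\rfloor+(2d+1)b_\sigma$. Then $\xi(z-x)\ge\xi(y-x)+2d\,\xi(b_\sigma)\ge0$ for all $\xi\in\Xi$. So $z-x\in C_F$ and $x\preceq z$.

Let $Y$ have density proportional to $e^{-\varepsilon\|y\|}$ on $C_F$, and let $\Delta_F=\mathbb P[Y\in A\triangle\Omega]$. The point $Y$ falls in $C_\sigma$ with probability $\nu_\sigma/\nu_F$. Given this, its coordinates are independent exponentials, so $\lfloor Y\rfloor$ is distributed as $N_\sigma$. By (2), (3) and (4), every orthant $j$ of $\sigma$ satisfies
$$\mathbb P[Y\in A\triangle\Omega\mid Y\in C_\sigma]\le e^{\varepsilon d(2d+1)}|u_j-\chi_\sigma|.$$
We average over the $2D_\sigma$ orthants of $\sigma$, sum over all simplices of all facets, and use $1/(2D)\le e^{\varepsilon d}\pi_j$. This gives
$$\sum_F\nu_F\Delta_F\le e^{\varepsilon d(2d+2)}\omega\le\tfrac87\omega.\tag{5}$$

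*Growth of $A$.* Let $a(r)$ be the fraction of the $(d-1)$-dimensional volume of $rF$ that lies in $A$. Put $\lambda=d/(d+1)$. Since $A\cap rF\supseteq(A\cap\lambda rF)+(1-\lambda)rF$, Brunn–Minkowski gives $a(r)\ge a(\lambda r)^\lambda$. Also, $t^\lambda-t\ge(1-\lambda)t\ln(1/t)\ge(1-\lambda)t(1-t)$ for $0<t\le1$. Therefore
$$a(\lambda r)\big(1-a(\lambda r)\big)\le(d+1)\big(a(r)-a(\lambda r)\big).\tag{6}$$

The radius $R=\|Y\|$ has density proportional to $r^{d-1}e^{-\varepsilon r}$, and given $R$ the point $Y$ is uniform on $RF$. Hence $\mathbb E|a(R)-\theta_F|\le\Delta_F$. The density of $\lambda R$ is at most $\lambda^{-d}\le e$ times that of $R$, so $\mathbb E|a(\lambda R)-\theta_F|\le e\Delta_F$. Taking expectations in (6) gives
$$\theta_F(1-\theta_F)\le\big(e+(d+1)(1+e)\big)\Delta_F\le7d\,\Delta_F.$$
Since $\kappa=\sum_F\nu_F\min(\theta_F,1-\theta_F)\le2\sum_F\nu_F\theta_F(1-\theta_F)$, the lemma follows from (5). ■

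**Proof of Lemma 15** We may assume that $\psi$ is not constant. For $i\in\{0,1\}$, let $V_i=\max\{\ell_F:\psi_F=i\}$. Let $Y$ have density proportional to $e^{-\|y\|}$ on $\mathbb R^d$, and set $T=V_1(Y)-V_0(Y)$. Since $\mathbb P[Y\in C_\sigma]=\nu_\sigma$, we have $\operatorname{Var}_\nu(\psi)=\theta(1-\theta)$ with $\theta=\mathbb P[T>0]$.

For $t\ge0$, define
$$H(t)=\frac{\int e^{-\max(V_1(y)-t,\,V_0(y))}\,dy}{\int e^{-\|y\|}\,dy}=\mathbb E\,e^{\min(T^+,\,t)}.$$
By Prékopa's theorem, $H$ is log-concave. Its right derivative is $e^t\,\mathbb P[T>t]$, and $H(0)=1$. Hence
$$e^t\,\mathbb P[T>t]\le\theta H(t)\le\theta(1-\theta+\theta e^t),$$
which rearranges to
$$\mathbb P[0<T\le t]\ge\theta(1-\theta)(1-e^{-t}).\tag{7}$$

We now bound the same probability from above. Suppose $Y\in C_\sigma$, where $\sigma\subseteq F$ and $\psi_F=1$. Then $Y=\sum_{s\in\sigma}a_ss$ with independent standard exponentials $a_s$. Moreover, $T=\sum_sa_s\xi(s)$, where $\xi=\ell_F-\ell_{F'}$ for some $F'$ with $\psi_{F'}=0$. By (1), $T\le t$ forces $a_s\le t$ for every $s$ with $\xi(s)\ne0$.

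The probability that two of the $a_s$ are at most $t$ is $O(t^2)$. If only one $s$ has $\xi(s)\ne0$, then $\sigma\setminus\{s\}\subseteq F\cap F'$, so $F\cap F'$ is a ridge of $P$. The simplex $\sigma'$ adjacent to $\sigma$ across $\sigma\setminus\{s\}$ then lies in $F'$, and $(\sigma,\sigma')\in\mathcal W$. A union bound gives $\mathbb P[0<T\le t]\le tw+O(t^2)$. Compare with (7) and let $t\to0$. ■

**Proof of Lemma 16** Let $(\sigma,\sigma')\in\mathcal W$ and $\tau=\sigma\cap\sigma'$. The two simplices lie in different facets $F$ and $F'$. The integer functional $\ell_F-\ell_{F'}$ vanishes on $\tau$. By (1), it has absolute value $1$ or $2$ on the remaining vertex of each simplex. So these two vertices lie at lattice distance $1$ or $2$ from the span of $\tau$. If $D_\tau$ is the index of $\mathbb Z\tau$ in $\mathbb Z^d\cap\operatorname{span}\tau$, it follows that
$$D_\sigma,D_{\sigma'}\in\{D_\tau,2D_\tau\}.\tag{8}$$

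There are $D_\tau$ lattice points $\sum_{s\in\tau}a_ss$ with all $a_s\in(0,1]$. The sum of $q^{\|x\|}$ over lattice points in the relative interior of $C_\tau$ is therefore at least $D_\tau q^{d-1}(1-q)^{1-d}$. The sum over all of $\mathbb Z^d$ is at most $D(1-q)^{-d}$. Using $1-q\ge\varepsilon q$ and (8), this relative interior has $\mu$-mass at least $\varepsilon q^d\nu_\sigma/2$.

Suppose $\chi_\sigma\ne\chi_{\sigma'}$. By Lemma 11, half of that mass counts toward $\omega$, whichever of its points belong to $U$. The contribution is at least $\varepsilon\nu_\sigma/5$. Distinct walls have disjoint relative interiors, so these pairs contribute at most $5\omega/\varepsilon$ to $w$.

Suppose instead that $\chi_\sigma=\chi_{\sigma'}$. Then one of the two simplices is exceptional, and by (8) its $\nu$-mass is at least $\nu_\sigma/2$. Each simplex has $d$ neighbors, so these pairs contribute at most $2d\kappa$. ■

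## 9. Proofs From Section 5

**Proof of Lemma 18** The norm is integer-valued on $\mathbb Z^d$. Let $x\in\mathbb Z^d$ have norm $n\ge1$. Select blocks by the following rule:

- block 1 if $t_1>0$;
- block 3 if $t_3>0$;
- block 2 if $t_2>0$ and $t_1=t_3=0$;
- block 4 if $t_4>0$ and $t_3=0$.

In each selected block, move one nonzero coordinate one unit toward zero. No two consecutive blocks are selected, so this subtracts an element of $S$.

Every sum that equals $n$ decreases. If $t_1+t_2=n$ and $t_1=0$, then $t_2=n$ and $t_3=0$, so block 2 is selected. If $t_2+t_3=n$ and $t_3=0$, then $t_1=0$, so again block 2 is selected. If $t_3+t_4=n$ and $t_3=0$, then block 4 is selected. The remaining cases are immediate.

By induction, $x$ is a sum of $n$ elements of $S$. Applying this to integer multiples of the rational vertices of $P$ shows that $P$ is the convex hull of $S$.

Finally, the norm is a maximum of three seminorms. If $x\preceq y$ and one of them equals $\|y\|$ at $y$, then at $x$ it is at least $\|y\|-\|y-x\|=\|x\|$. The set $U$ consists of the lattice points at which neither outer seminorm attains the maximum, so it is an up-set. ■

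**Proof of Lemma 19** We compare with the product norm $\|x\|'=\max(t_1+t_2,\,t_3+t_4)$. Define
$$M=\sum_{x\in\mathbb Z^d}q^{\|x\|},\qquad M'=\sum_{x\in\mathbb Z^d}q^{\|x\|'},\qquad M_U=\sum_{x\in U}q^{\|x\|}.$$
Let $m,m',m_U$ be the results of applying $q\,\partial_q\ln$ to these series. Then $m=\mathbb E\|X\|$ and $m_U=\mathbb E[\|X\|\mid X\in U]$.

The two norms agree outside $U$. On $U$, put $a=t_3-t_1\ge1$ and $b=t_2-t_4\ge1$. Then $\|x\|=t_1+t_4+a+b$ and $\|x\|'=t_1+t_4+\max(a,b)$. Since
$$\sum_{a,b\ge1}q^{a+b}=\frac{q^2}{(1-q)^2},\qquad\sum_{a,b\ge1}q^{\max(a,b)}=\frac{q+q^2}{(1-q)^2},$$
we obtain
$$M_U=4\Big(\frac{1+q}{1-q}\Big)^{d-2}\frac{q^2}{(1-q)^2},\qquad M'=M+\frac{M_U}q.$$
The second identity makes $m'$ a weighted average of $m$ and $m_U-1$. It therefore suffices to prove $m'>m_U$. The first identity gives
$$m_U=\frac d{\sinh\varepsilon}+\frac2{1+q}<\frac d{\sinh\varepsilon}+2.\tag{9}$$

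Let $E_n$ count the points of $\mathbb Z^{d/2}$ with $\ell_1$ norm at most $n$. Then $M'=(1-q)\sum_nE_n^2q^n$. The series $\Phi(z)=\sum_nE_nz^n=(1+z)^{d/2}(1-z)^{-d/2-1}$ satisfies $(1-z^2)\Phi'=(d+1+z)\Phi$, so
$$(d+1)E_n=(n+1)E_{n+1}-nE_{n-1}.$$
Multiply by $E_nq^n$, sum over $n\ge0$, and apply the AM–GM inequality:
$$(d+1)\sum_nE_n^2q^n=(1-q)\sum_n(n+1)E_nE_{n+1}q^n\le2\sinh(\varepsilon/2)\sum_n\big(n+\tfrac12\big)E_n^2q^n.$$
It follows that
$$m'\ge\frac{d+1}{2\sinh(\varepsilon/2)}-\frac12-\frac q{1-q}\ge\frac d{2\sinh(\varepsilon/2)}-\frac12.$$
Subtracting (9) gives
$$m'-m_U>\frac{d\tanh(\varepsilon/4)}{2\cosh(\varepsilon/2)}-\frac52\ge0.\qquad ■$$

## 10. Proofs From Section 6

**Proof of Lemma 20** Fix a nonzero $s\in S$, and tile $\mathbb R^d$ by the translates of a slab by integer multiples of $s$. Restrict the law of $Z$ to each tile and translate it back to the slab. By privacy, consecutive restrictions have density ratios between $e^{-\varepsilon}$ and $e^\varepsilon$. The law of $Z$ is thus a mixture of laws on progressions $z+\mathbb Zs$, whose weights satisfy $0<w_{n+1}\le e^\varepsilon w_n$.

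Restrict $p$ to a line $y+ts$. Up to a positive factor and a shift of $t$, each component of the mixture contributes
$$H(t)=\sum_nw_ne^{-(n-t)^2/(2\rho^2)},\qquad\rho=\eta/\|s\|_2\ge\eta.$$
The ratio $H'(t)/H(t)$ is the mean of $(n-t)/\rho^2$, with the summands as weights. Since $w_ne^{-\varepsilon n}$ is nonincreasing, replacing $w_n$ by $e^{\varepsilon n}$ can only increase this mean. After that replacement, Poisson summation shows that $H(t)$ is proportional to $e^{\varepsilon t}\vartheta(t+\varepsilon\rho^2)$, where
$$\vartheta(t)=1+2\sum_{i\ge1}e^{-2\pi^2\rho^2i^2}\cos(2\pi it).$$
For $\rho\ge1/2$ we have $e^{-2\pi^2\rho^2}<0.008$, and termwise bounds give $|\vartheta'/\vartheta|\le13e^{-2\pi^2\rho^2}$.

Thus $H'\le\varepsilon'H$ for each component, and so $\langle\nabla\ln p,s\rangle\le\varepsilon'$. Since $S$ is symmetric with convex hull $P$, the first claim follows. It also shows that $\|y\|_2\|\nabla p(y)\|_2$ is integrable. Integration by parts then gives $\mathbb E\langle v(Y),Y\rangle=-\int\langle\nabla p(y),y\rangle\,dy=d$. ■

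**Proof of Theorem 3** Applying an invertible linear map to both $S$ and $Z$ changes neither privacy nor error. We may therefore use the coordinates of John's theorem, and we may assume that $Z$ has finite error. Lemma 20 gives $\|v\|_2^2\le\varepsilon'\|v\|\le\varepsilon'\sqrt d\,\|v\|_2$. Differentiating the Gaussian kernel gives Tweedie's formula, $\mathbb E[Z\mid Y]=Y-\eta^2v(Y)$. Hence
$$\varepsilon'\,\mathbb E\|Z\|\ge\mathbb E\langle v(Y),Z\rangle=d-\eta^2\,\mathbb E\|v(Y)\|_2^2\ge d-\eta^2\varepsilon'^2d.$$

Let $L=\ln(e/\varepsilon)\ge1$ and take $\eta^2=L/4$. Then $\varepsilon'=\varepsilon+13(\varepsilon/e)^{\pi^2/2}\le\varepsilon(1+\varepsilon^2/10)$, so
$$\mathbb E\|Z\|\ge\frac d{\varepsilon'}-\eta^2\varepsilon'd\ge\frac d\varepsilon\Big(1-\frac{\varepsilon^2}{10}-\frac{11}{40}\varepsilon^2L\Big)\ge\frac d\varepsilon\Big(1-\frac25\varepsilon^2L\Big).$$

If $P$ is well-behaved, Lemma 11 gives
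$$\mathbb E\|X\|\le\frac{dq}{1-q}+\frac d2=\frac d2\coth\frac\varepsilon2\le\frac d\varepsilon\Big(1+\frac{\varepsilon^2}{12}\Big).$$
Since $\varepsilon^2\le\varepsilon^2L\le1$, the ratio of the two bounds is at most $1+\varepsilon^2L$. ■

**Proof of Theorem 4** By passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. In the second case, $k\sinh(\varepsilon/k)\to\varepsilon$. Let $g(x)$ be the index of the ripple containing $x$. Lemmas 15, 32, 92 and 93 of Joseph et al. (2026) give, for both problems,
$$\|x\|_1/k\le\|x\|\le\|x\|_1/k+2\|x\|_\infty,\qquad\|x\|\le g(x)\le\|x\|+2.\tag{10}$$

*Upper bound.* For fixed $t>0$, let $\Lambda(t)=\ln\sum_xe^{-tg(x)}$.

Suppose $k$ is constant. Under the product distribution proportional to $e^{-t\|x\|_1/k}$, the mean of $\|x\|_\infty$ is $O(\log d)$. So (10) and Jensen's inequality give $\Lambda(t)=d\ln\coth(t/2k)+O(\log d)$.

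Suppose $k\to\infty$. Every point of $[-\frac12,\frac12]^d$ then has norm $o(d)$. Comparing the sum with an integral gives $\Lambda(t)=\ln(d!\operatorname{vol}P)-d\ln t+o(d)$.

The ripple mechanism's error is at most $-\Lambda'(\varepsilon)$. By convexity, this is at most $(\Lambda(\varepsilon-h)-\Lambda(\varepsilon))/h$ for $0<h<\varepsilon$. Divide by $d$, let $d\to\infty$, and then let $h\to0$. This gives the upper bound in both cases.

*Lower bound when $k\to\infty$.* Apply Lemma 20 to $S/\sqrt k$ and $Z/\sqrt k$. Its two conclusions and the triangle inequality give
$$\mathbb E\|Z\|\ge d/\varepsilon'-\eta\sqrt k\,\mathbb E\|G\|.$$
By (10), $\sqrt k\,\mathbb E\|G\|\le d/\sqrt k+O(\sqrt{k\log d})=o(d)$. Divide by $d$, let $d\to\infty$, and then let $\eta\to\infty$.

*Lower bound when $k$ is constant.* Randomly permuting the coordinates of $Z$ preserves privacy and error. So we may assume $Z$ is exchangeable, and then $\mathbb E\|Z\|\ge(d/k)\,\mathbb E|Z_1|$. It suffices to consider sequences along which $\mathbb E|Z_1|$ converges to a finite limit.

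Along a further subsequence, the finite-dimensional marginals converge weakly to those of an infinite exchangeable sequence. Privacy under the shifts $\pm(e_1+\dots+e_k)$ passes to the limit. By de Finetti's theorem, the limiting coordinates are independent given a random common law $\Gamma$, and $\Gamma$ is determined by the coordinates after the $k$th. For bounded measurable $\phi,\Psi\ge0$, privacy therefore gives
$$\mathbb E\Big[\Psi(\Gamma)\Big(\int\phi(z\pm1)\,d\Gamma\Big)^k\Big]\le e^\varepsilon\,\mathbb E\Big[\Psi(\Gamma)\Big(\int\phi(z)\,d\Gamma\Big)^k\Big].$$
Let $\phi$ range over indicators of intervals with rational endpoints. It follows that, almost surely, a unit shift changes $\Gamma$ by a factor of at most $e^{\varepsilon/k}$.

Now integrate the identity
$$2=(z+1)^+-(z-1)^++(-z+1)^+-(-z-1)^+$$
against $\Gamma$. This gives $2\le2\sinh(\varepsilon/k)\int|z|\,d\Gamma$. By Fatou's lemma, $\lim\mathbb E|Z_1|\ge1/\sinh(\varepsilon/k)$, as required. ■
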